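\documentclass[11pt,centertags]{amsart}
\usepackage{amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{Assumption}{Assumptions on the Entries}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\S}{\mathbb{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{The Critical Codimension for Real Random Matrices with I.I.D. Entries}
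\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The circular law of Connell and Patel assumes that a row lies within distance $\delta$ of the span of $n-d$ other rows with probability $O(\delta^d)$ at all scales $\delta$. We determine how large $d$ can be for every real i.i.d.\ entry law with mean zero, variance one and all moments finite. There is an exponent $\alpha\in[0,1]$ such that, for large $n$, the bound holds for $d\le\theta n$ (with constant $C^d$) if $\theta<\alpha$, and fails at $d=\lceil\theta n\rceil$ if $\alpha<\theta<1$. The Rudelson--Vershynin least singular value bound without its additive term has the same threshold. If the entries stay away from zero, $\alpha$ is their correlation dimension. In general it can be strictly smaller than zero rows and repeated rows would predict.
\end{abstract}

\maketitle

\section{Introduction}

Proofs of the circular law usually control small singular values through the distance from one row to the span of others \cite{TV}. Connell and Patel \cite{CP} make this control into a hypothesis. Let $X\in\R^n$ have law $f$, and let $W$ be the span of $n-d$ further independent copies of $X$. Their averaged norm, written for real vectors, is
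\[
\norm{f}_{d,\delta}=\frac{\P(\dist(X,W)\le\delta)}{\omega_d\,\delta^d},
\]
where $\omega_d$ is the volume of the unit ball of $\R^d$. Their least singular value theorem uses a bound for $d=1$. Their circular law assumes a bound for all $d$ and $\delta$, and they remark that $d<n-n^{0.99}$ is enough. The average over $W$ is introduced in order to admit entries without a bounded density. In this paper we find the range of $d$ in which it does so.

Let $\sigma_m$ be the least singular value of the $m\times n$ matrix with independent rows $X_1,\dots,X_m$ of law $f$. Throughout, $d=n-m+1$. For i.i.d.\ subgaussian entries, Rudelson and Vershynin \cite{RV} proved that
\[
\P(\sigma_m\le\eps d/\sqrt n)\le(C\eps)^d+e^{-cn},
\]
together with a similar bound for the distance. See \cite{Liv,DF} for heavier tails. Because of the additive term, these results give no bound on $\norm f_{d,\delta}$ as $\delta\to0$. For finitely supported laws such a term is unavoidable. The singularity probability of a square matrix is then governed, to exponential order, by zero and repeated rows or columns \cite{Tik2,JSS}; see \cite{HSW,Gong} for recent refinements. For square matrices whose entries have a bounded density, Tikhomirov \cite{Tik1} removed the additive term. The closest work for singular laws that we know is that of Mourtada \cite{Mou}. From a power bound on the mass of slabs, he obtains negative moments of $\sigma_m$ of order a constant multiple of $n$, provided $n/m$ is sufficiently large. His rows may have dependent coordinates. For i.i.d.\ entries we find the exact constant, at every aspect ratio.

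\begin{Assumption}
The coordinates of $X$ are independent copies $\xi_1,\xi_2,\dots$ of a real random variable $\xi$ such that
\begin{enumerate}
\item[(E1)] $\E\xi=0$ and $\E\xi^2=1$;
\item[(E2)] $\E|\xi|^p<\infty$ for every $p>0$.
\end{enumerate}
\end{Assumption}

These assumptions are in force throughout, and they imply conditions A1--A3 of \cite{CP}. For a function $q:(0,1)\to[0,1]$ write $\operatorname{ord}q=\liminf_{r\to0}\log q(r)/\log r$, which may be $+\infty$. Put
\[
\alpha_k=\operatorname{ord}\sup_{u\in\S^{k-1}}\P(|u_1\xi_1+\dots+u_k\xi_k|\le r),
\qquad \alpha=\inf_k\alpha_k\in[0,1].
\]
We call $\alpha$ the \emph{hyperplane exponent}. It records the mass near the worst fixed hyperplane through the origin. Our main result says that it also decides what happens near random subspaces of every codimension.

\begin{theorem}\label{thm:main}
Assume (E1) and (E2).
\begin{enumerate}
\item[(i)] If $0<\theta<\alpha$, there are $C$ and $n_0$ such that for $n\ge n_0$, $1\le d\le\theta n$ and all $\delta,\eps>0$,
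\[
\norm f_{d,\delta}\le C^d\qquad\text{and}\qquad \P(\sigma_m\le\eps d/\sqrt n)\le(C\eps)^d .
\]
\item[(ii)] If $\alpha<\theta<1$, there is $k$ such that whenever $\theta n\le d\le n-k$,
\[
\sup_{\delta>0}\norm f_{d,\delta}=\infty\qquad\text{and}\qquad \sup_{\eps>0}\eps^{-d}\,\P(\sigma_m\le\eps)=\infty .
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:moments}
Assume (E1) and (E2), and let $p(m,n)=\sup\{p\ge0:\E\sigma_m^{-p}<\infty\}$. If $m\le n$, $m\to\infty$ and $m/n\to y\in[0,1]$, then
\[
p(m,n)/n\longrightarrow\min\{1-y,\alpha\}.
\]
In the range of Theorem \ref{thm:main}(i) we have $p(m,n)=n-m+1$ exactly.
\end{corollary}

To evaluate $\alpha$ we compare it with the H\"older exponent, the correlation dimension and the exponent at zero:
\[
h=\operatorname{ord}\sup_x\P(|\xi-x|\le r),\qquad D=\operatorname{ord}\P(|\xi_1-\xi_2|\le r),\qquad z=\operatorname{ord}\P(|\xi|\le r).
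\]
Here $D/2\le h\le\min\{D,z\}$ and $D\le1$. Repeated rows and zero rows suggest that the threshold is $\min\{D,z\}$. This is often right, but not always.

\begin{theorem}\label{thm:alpha}
Assume (E1) and (E2). If $D=0$ then $\alpha=0$. Otherwise
\[
\max\Big\{h,\ D-\frac{D^2}{4z}\Big\}\le\alpha\le\min\{D,z\}.
\]
In particular $\alpha=D$ if $|\xi|$ is bounded away from zero. For every $0<D<1$ and $D/2\le z<\infty$, some bounded, symmetric, absolutely continuous law with these exponents has $\alpha=D-D^2/(4z)$.
\end{theorem}

Thus the threshold for the centered middle-thirds Cantor law is $d\sim n\log2/\log3$. For suitable biased Cantor laws it strictly exceeds $hn$ (Example \ref{ex:cantor}). For the law of Example \ref{ex:threequarters} with $z=D$, it is three quarters of the predicted value.

\begin{remark}
If $\alpha<1$, the hypothesis of the circular law in \cite{CP} fails for all large $n$, even in the reduced range $d<n-n^{0.99}$. If $\xi$ has an atom, two rows coincide with positive probability and $\norm f_{d,\delta}$ is unbounded in $\delta$ for every $d<n$. So the bound proposed in \cite{CP} for Bernoulli rows cannot hold at all scales.

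The form $C^d$ in (i) reflects scaling: multiplying the entries by $C$ makes the norms at most $1$. The norm of several rows in \cite{CP} also involves orthogonal complements of spans. Part (ii) applies to that larger norm, but we do not claim (i) for it. We do not decide the case $\theta=\alpha$, and $C$ and $n_0$ are not explicit.
\end{remark}

Part (ii) is elementary. The work lies in reaching the same constant in (i), for which we prove a sharp projection estimate, Theorem \ref{thm:proj}. Its one deep input is the Fourier decay theorem of Orponen, de Saxc\'e and Shmerkin \cite{OSS}.

\section{Small Ball Exponents}

Write $\cL(Y,r)=\sup_x\P(|Y-x|\le r)$, and let $M(Y)$ be the essential supremum of the density of $Y$. A prime on a random variable denotes an independent copy. Let $\mu$ be the law of $\xi$, and put
\[
\widehat\mu(x)=\E e^{ix\xi},\qquad \zeta=\xi-\xi',\qquad \phi(x)=|\widehat\mu(x)|^2=\E e^{ix\zeta}.
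\]
For $u$ of any finite length, $\ip uX=\sum u_i\xi_i$. Unless stated otherwise, constants $C,c>0$ depend only on $\mu$ and on the auxiliary exponents that have been fixed.

We record four standard facts. By (E1), (E2) and Rosenthal's inequality, for each $\eta>0$,
\begin{equation}\label{eq:tail}
\P(|\ip uX|>r^{-\eta}|u|)\le Cr\qquad(0<r\le1).
\end{equation}
Bobkov and Chistyakov \cite{BC} proved that independent random vectors $Y_i\in\R^k$ with bounded densities satisfy
\begin{equation}\label{eq:BC}
M(Y_1+\dots+Y_l)^{-2/k}\ge e^{-1}\sum_i M(Y_i)^{-2/k}.
\end{equation}
Cutting $\R$ into intervals of length $r$ and applying Cauchy--Schwarz gives, for independent real $Y,Z$ and a Borel set $B$,
\begin{equation}\label{eq:CS}
\P(|Y+Z-x|\le r,\ Y\in B)\le5\,\P(|Y-Y'|\le r,\ Y,Y'\in B)^{1/2}\,\P(|Z-Z'|\le r)^{1/2}.
\end{equation}
This yields $h\ge D/2$, and $\cL(\zeta,r)\le Cr^s$ for $0<s<D$. Finally, for such $s$ and all $R>0$,
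\begin{equation}\label{eq:energy}
\int\phi(x)e^{-(x-x_0)^2/2R^2}dx\le\sqrt{2\pi}\,R\,\E e^{-R^2\zeta^2/2}\le CR^{1-s}.
\end{equation}
In particular $\int_I\phi\le C|I|^{1-s}$ for every interval $I$.

\begin{lemma}\label{lem:spread}
Let $0<s<D$, and let $\lambda>0$ be the norm of $u$ after one coordinate of largest modulus is deleted. Then $\cL(\ip uX,r)\le C(r/\lambda)^s$.
\end{lemma}

\begin{proof}
Order the coordinates by decreasing modulus, so that $\lambda^2/2\le\sum u_{2i}^2\le\lambda^2$. Put $\rho=r/\lambda$, and let $g_i$ be independent standard Gaussians. For $u_{2i}\ne0$ set
\[
Y_i=(u_{2i-1}\xi_{2i-1}+\rho u_{2i}g_{2i-1})+(u_{2i}\xi_{2i}+\rho u_{2i}g_{2i}).
\]
By Plancherel and \eqref{eq:energy}, each bracket has a density with squared $L^2$ norm at most $C\rho^{s-1}/|u_{2i}|$. Hence $M(Y_i)$ has the same bound, and \eqref{eq:BC} gives $M(\sum Y_i)\le C\rho^{s-1}/\lambda$. The total added noise has modulus at most $2r$ with probability at least $1/2$. An unpaired coordinate cannot increase $\cL$. Thus $\cL(\ip uX,r)\le Cr\rho^{s-1}/\lambda=C\rho^s$.
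\end{proof}

\begin{lemma}[Uniform Small Ball Lemma]\label{lem:uniform}
Let $0<a<\alpha$. For every $u\ne0$ of any length, every $j$ and every $r>0$,
\[
\E\big[(1+\xi_j^2)\one_{\{|\ip uX|\le r\}}\big]\le C(r/|u|)^a .
\]
\end{lemma}

\begin{proof}
By H\"older's inequality and (E2), it suffices to prove this without the weight, for every $a<\alpha$. Assume $|u|=1$ and $r<1$. Choose $s<\alpha$ and $\eta>0$ with $s-2\eta\ge a$, and let $k=\lceil1/\eta\rceil$. Note that $s<\alpha_2\le D$. Order the coordinates by decreasing modulus, and put $\lambda_j^2=\sum_{i\ge j}u_i^2$.

If $\lambda_{k+1}\le r$, take $j=k+1$. Otherwise take $j\le k$ with $\lambda_{j+1}\ge r^\eta\lambda_j$. Let $Y=\sum_{i<j}u_i\xi_i$, $Z=\sum_{i\ge j}u_i\xi_i$ and $\Lambda=\max\{\lambda_j,r\}$. Then
\[
\cL(Z,r)\le Cr^{-\eta}(r/\Lambda)^s,\qquad \P(|Y|\le2r^{-\eta}\Lambda)\le C(r^{-\eta}\Lambda)^s .
\]
The first bound is trivial in the first case, and follows from Lemma \ref{lem:spread} in the second. The second bound is trivial if $\Lambda\ge1/2$. If $\Lambda<1/2$, then $Y$ has at most $k$ coefficients, of total norm at least $1/2$, and we use $s<\alpha_k$. By \eqref{eq:tail},
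\[
\P(|Y+Z|\le r)\le Cr+\P(|Y|\le2r^{-\eta}\Lambda)\,\cL(Z,r)\le Cr^{s-2\eta}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of the inequalities in Theorem \ref{thm:alpha}]
We have $\alpha\le\alpha_1=z$ and $\alpha\le\alpha_2\le D$. Suppose $D>0$, and fix $0<s<D$ and a unit vector $u$. If every $u_i^2\le1/2$, Lemma \ref{lem:spread} gives $\P(|\ip uX|\le r)\le Cr^s$. So assume $u_1^2>1/2$. The probability is then at most $\cL(\xi,2r)$, which proves $\alpha\ge h$.

For the other bound write $\ip uX=u_1\xi_1+Z$. Let $\lambda$ be the norm of the coefficients of $Z$, and put $\Lambda=\max\{\lambda,r\}$. Lemma \ref{lem:spread}, applied to $Z-Z'$, gives $\P(|Z-Z'|\le r)\le C(r/\Lambda)^s$. Fix $w$ with $s/2\le w<z$, and $\eta>0$. Outside an event of probability $Cr$, the inequality $|\ip uX|\le r$ forces $|\xi_1|\le4r^{-\eta}\Lambda$. So \eqref{eq:CS} gives
\[
\P(|\ip uX|\le r)\le Cr+C\min\{r^{s/2},(r^{-\eta}\Lambda)^w\}\,(r/\Lambda)^{s/2}\le Cr^{s-s^2/(4w)-\eta}.
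\]
In the last step we bounded the minimum by the geometric mean with weights $1-\frac s{2w}$ and $\frac s{2w}$. Now let $\eta\to0$, $s\to D$ and $w\to z$.
\end{proof}

\begin{example}\label{ex:cantor}
Let $0<\rho<1/2$, let $b_j\in\{0,1\}$ be i.i.d.\ with mean $p\in(0,1)$, and let $\xi=\pm c\,(1+\sum_{j\ge1}\rho^jb_j)$. Here the sign is independent and fair, and $c$ normalizes the variance. Two samples are within order $\rho^j$ of each other when their signs and first $j$ digits agree, and otherwise are at least a constant times $\rho^j$ apart. Since $z=\infty$,
\[
\alpha=D=\frac{\log(p^2+(1-p)^2)}{\log\rho},\qquad h=\frac{\log\max\{p,1-p\}}{\log\rho}.
\]
Every threshold in $(0,1)$ arises with $p=1/2$, and $\alpha>h$ when $p\ne1/2$.
\end{example}

\begin{example}\label{ex:threequarters}
Fix $0<D<1$ and $D/2\le z<\infty$, and put $\lambda_k=2^{-kD/(2z)}\ge2^{-k}$. Let $|\xi|$ have law
\[
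c\sum_{k\ge0}2^{-kD/2}\Big(\mathrm{Unif}[1,1+2^{-k}]+\mathrm{Unif}[\lambda_k,\lambda_k+2^{-k}]\Big),
\]
and give $\xi$ an independent fair sign. Normalizing the variance afterwards changes no exponent. Summing over pairs of components according to the wider one,
\[
\P(|\zeta|\le r)\le C\sum_k2^{-kD}\min\{1,2^kr\}\le Cr^D,
\]
while $\P(|\zeta|\le2^{-k})\ge c2^{-kD}$. Also $\P(|\xi|\le r)\le C\sum_{\lambda_k\le r}\lambda_k^z\le Cr^z$ for $r<1$, while $\P(|\xi|\le2\lambda_k)\ge c\lambda_k^z$. So the exponents are $D$ and $z$. Taking $\xi\in[\lambda_k,\lambda_k+2^{-k}]$ and $\xi'\in[1,1+2^{-k}/\lambda_k]$ gives
\[
\P(|\xi-\lambda_k\xi'|\le2^{-k})\ge c\,2^{-kD/2}(2^{-k}/\lambda_k)^{D/2}=c\,2^{-k(D-D^2/(4z))}.
\]
Thus $\alpha\le\alpha_2\le D-D^2/(4z)$, which completes the proof of Theorem \ref{thm:alpha}. The obstruction is a row that is nearly a small multiple of another row.
\end{example}

We finish this section with the lower bounds. Arguments of the same kind appear in \cite{Mou,GM}.

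\begin{lemma}[Lower Bound Lemma]\label{lem:lower}
Let $2\le k\le m\le n$ and $a>\alpha_k$. With constants $c>0$ that may depend on $n$:
\begin{enumerate}
\item[(a)] $\P(\sigma_m\le\delta)\ge\P(\dist(X,W)\le\delta)\ge c\delta^{an}$ along a sequence $\delta\to0$;
\item[(b)] $\P(\sigma_m\le\eps)\ge c\eps^d$ for all $0<\eps\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first inequality holds because $\sigma_m$ is at most the distance from any row to the span of the others. For arbitrarily small $r$ there is $u\in\S^{k-1}$ with $\P(|\ip uX|\le r)\ge r^a$. The coordinates of $\sum_{i\le k}u_iX_i$ are independent, so this vector has norm at most $r\sqrt n$ with probability at least $r^{an}$. We may assume $|u_1|\ge k^{-1/2}$. On that event $X_1$ is within $r\sqrt{kn}$ of the span of $X_2,\dots,X_m$.

(b) Condition on $X_1,\dots,X_{m-2}$. If they are linearly dependent then $\sigma_m=0$. Otherwise project the last two rows to their orthogonal complement, which has dimension $d+1$. The projections are i.i.d., and each has norm at most $\sqrt{2n}$ with probability at least $1/2$. Divide that ball into $O(\eps^{-d})$ cones of angular diameter at most $\eps/\sqrt{2n}$. By Cauchy--Schwarz, both projections fall in the same cone with probability at least $c\eps^d$. Then $\sigma_m\le\eps$.
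\end{proof}

\section{Projections of Product Measures}

In this section $\alpha>0$. Integrals and measures on spheres refer to the uniform probability measure.

\begin{definition}
For $u\in\R^m\setminus\{0\}$ let
\[
N(u)=\max_{j\le m}\ \sup_{r>0}\ \frac1r\,\E\big[(1+\xi_j^2)\one_{\{|\ip uX|\le r\}}\big]\in[0,\infty].
\]
\end{definition}

This is a weighted maximal density of $\ip uX$ at the origin. It is homogeneous of degree $-1$.

\begin{theorem}\label{thm:proj}
If $1<\beta<1/(1-\alpha)$, then $\int_{\S^{m-1}}N(u)^{\beta m}\,du\le C^m$ for all large $m$.
\end{theorem}

\begin{remark}
If $\beta>1/(1-\alpha)$, the integral is infinite for large $m$. Indeed, choose $a>\alpha_k$ and $\eta>0$ with $\beta(1-a-\eta)>1$. For arbitrarily small $r$ there is a unit vector $u^0$ with $\P(|\ip{u^0}X|\le r)\ge r^a$. By \eqref{eq:tail}, $N\ge cr^{a+\eta-1}$ on the cap of radius $r$ about $u^0$, and this cap has measure of order $r^{m-1}$.
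\end{remark}

\subsection{Flattening}

We use \cite[Theorem 1.5]{OSS}, which sharpens a theorem of Bourgain \cite{Bou}. It is stated there for energies. The following form results from decreasing the exponents slightly, since a Frostman bound controls the energies of smaller exponent.

\begin{theorem}[Orponen--de Saxc\'e--Shmerkin]\label{thm:OSS}
Let $s_1,s_2,s_3\in(0,1]$ with $s_1+s_2+s_3>1$. There are $\eps_0,\tau>0$ such that the following holds for all small $\delta$. If $Z_1,Z_2,Z_3\in[-1,1]$ are independent and $\cL(Z_j,r)\le\delta^{-\eps_0}r^{s_j}$ for $\delta\le r\le1$, then $|\E e^{iZ_1Z_2Z_3/\delta}|\le\delta^\tau$.
\end{theorem}

Fix $0<a<\alpha$, so that \eqref{eq:energy} holds with $s=a$. The sets arising below need not satisfy a Frostman condition, so we must search for a range of scales on which they do. The uniformization and the Lipschitz profiles that we use are standard (see \cite{Bou,KS}). The exponent $1/(1-a)$ parallels the one in Orponen's sum-product theorem \cite{Orp}.

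\begin{proposition}[Flattening]\label{prop:flat}
For every $\eta>0$ there is $\eps>0$ such that the following holds for all large $t$. Let $0\le F\le\phi$ be measurable and supported in $[-t,t]$, with $T=\int F>0$. Then
\[
U=\Big\{u\in[-1,1]:\int F(x)\phi(ux)\,dx\ge t^{-\eps}T\Big\}
\]
has Lebesgue measure $|U|\le t^\eta T^{-1/(1-a)}$.
\end{proposition}

\begin{proof}
Suppose that for some $\eta$ there is a sequence of counterexamples with $t\to\infty$ and $\eps\to0$. As $|U|\le2$, we have $1\le T\le2t$ eventually. Keeping $U$ fixed, enlarge $t$ to the next number of the form $2^{L^2}$ and halve $\eta$. Then still $|U|>t^\eta T^{-1/(1-a)}$, and each $u\in U$ still satisfies the displayed inequality.

\smallskip
(1) \emph{Uniformization.} Given a finite measure on an interval, divide the interval into $2^{lL}$ equal cells at each level $0\le l\le L$. For $l=L,L-1,\dots,1$ do the following. Discard the level $l$ cells carrying less than $1/(2t)$ of the current mass. Sort the rest into at most $L^2+2$ dyadic classes by mass, and keep the heaviest class. Later steps do not alter the masses of surviving finer cells. The result retains a fraction $(2L^2+4)^{-L}=t^{-o(1)}$ of the mass, and at each level its nonzero cell masses agree within a factor $2$.

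Apply this on $[-1,1]$ to Lebesgue measure restricted to $U$, and normalize to get a probability measure $\nu_1$. The set
\[
S=\Big\{x:\int\phi(ux)\,d\nu_1(u)\ge t^{-\eps}/2\Big\}
\]
satisfies $\int_SF\ge t^{-\eps}T/2$. Apply the procedure on $[-t,t]$ to $F\one_S\,dx$, without normalizing, to get $\nu_2$. Its mass is $t^{o(1)}T$.

For $y\in\{0,1/L,\dots,1\}$ consider
\[
-\log_t\max_{|J|=2t^{-y}}\nu_1(J)\qquad\text{and}\qquad\log_t\max_{|I|=2t^y}\nu_2(I),
\]
where the maxima are over cells, and interpolate linearly in $y$. These functions are nondecreasing, $1$-Lipschitz and uniformly bounded. Along a subsequence they converge uniformly to functions $p_1$ and $p_2$. We have $p_1(0)=0$, and \eqref{eq:energy} gives $p_2(y)\le(1-a)y$. Also $T=t^{p_2(1)+o(1)}$. Since $\nu_1$ has density at most $t^{o(1)}/|U|$, we have $|U|\le t^{p_1(1)-1+o(1)}$. The assumed lower bound on $|U|$ therefore implies
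\begin{equation}\label{eq:contra}
p_2(1)+(1-a)p_1(1)>1-a .
\end{equation}

\smallskip
(2) \emph{Forbidden windows.} Let $s_1,s_2\in(0,1]$ with $s_1+s_2+a>1$. Take $\eps_0$ from Theorem \ref{thm:OSS} with $s_3=a$. We claim that no interval $[v,w]\subset[0,1]$ with $v<w$ satisfies, for all $y\in[v,w]$,
\begin{equation}\label{eq:window}
\begin{split}
p_1(y)-p_1(v)&\ge s_1(y-v)-\tfrac12\eps_0(w-v),\\
p_2(w)-p_2(y)&\ge s_2(w-y)-\tfrac12\eps_0(w-v).
\end{split}
\end{equation}

Suppose one does. Take a cell $I$ of length $t^{w+o(1)}$ with $\nu_2(I)>0$, and let $x$ have law $\nu_2$ conditioned on $I$. Since $x\in S$, there is a cell $J$ of length $t^{-v+o(1)}$ such that $\E\phi(ux)\ge t^{-\eps}/2$, where $u$ is independent and has law $\nu_1$ conditioned on $J$. With $\zeta$ independent of these, two applications of Cauchy--Schwarz give
\[
1\ge\Gamma(\zeta):=\E\big[e^{i(u-u')(x-x')\zeta}\mid\zeta\big]\ge\big|\E[e^{iux\zeta}\mid\zeta]\big|^4 .
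\]
Hence $\E\Gamma(\zeta)\ge\gamma:=(t^{-\eps}/2)^4$. Put $R=2\gamma^{-1/2}=t^{o(1)}$, so that $\P(|\zeta|>R)\le\gamma/2$. Define
\[
Z_1=\frac{u-u'}{|J|},\qquad Z_2=\frac{x-x'}{|I|},\qquad \delta^{-1}=|I||J|R=t^{w-v+o(1)},
\]
and let $Z_3$ be $\zeta/R$ conditioned on $|\zeta|\le R$. Then
\[
\E e^{iZ_1Z_2Z_3/\delta}\ge\gamma/2=\delta^{o(1)}.
\]
On the other hand, for $r=t^{-y}$ with $0\le y\le w-v$, uniformity of the cell masses gives
\[
\cL(Z_1,r)\le t^{p_1(v)-p_1(v+y)+o(1)},\qquad \cL(Z_2,r)\le t^{p_2(w-y)-p_2(w)+o(1)} .
\]
By \eqref{eq:window}, $\cL(Z_j,r)\le\delta^{-\eps_0/2+o(1)}r^{s_j}$ for $j=1,2$. Monotonicity in $r$ extends this to all $\delta\le r\le1$. Also $\cL(Z_3,r)\le2\cL(\zeta,Rr)\le\delta^{o(1)}r^a$. This contradicts Theorem \ref{thm:OSS} and proves the claim.

\smallskip
(3) \emph{Adding up the scales.} Put $G(y)=p_2(y)-(1-a)y\le0$ and $G_*(y)=\max_{[y,1]}G$. The function $G_*$ is nonincreasing and Lipschitz. We show that
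\begin{equation}\label{eq:deriv}
G_*'(v)\le-(1-a)p_1'(v)
\end{equation}
at each $v\in(0,1)$ where $p_1$, $p_2$ and $G_*$ are differentiable. We may assume $p_1'(v)>0$.

Suppose first that $G(v)<G_*(v)$. Choose $w>v$ with $G(w)=G_*(v)$. Then $p_2(w)-p_2(y)\ge(1-a)(w-y)$ on $[v,w]$. Moreover
\[
s_1=\inf_{v<y\le w}\frac{p_1(y)-p_1(v)}{y-v}>0,
\]
because $p_1$ is nondecreasing and $p_1'(v)>0$. With $s_2=1-a$, this is a forbidden window.

Thus $G(v)=G_*(v)$. As $G_*-G\ge0$, it follows that $G_*'(v)=p_2'(v)-(1-a)$. If \eqref{eq:deriv} fails, then $p_2'(v)>(1-a)(1-p_1'(v))\ge0$, and so
\[
p_1'(v)+p_2'(v)+a>1+ap_1'(v)>1 .
\]
With $s_j=p_j'(v)$, differentiability makes $[v,w]$ a forbidden window for $w$ close to $v$. This proves \eqref{eq:deriv}.

Integrating, $G(1)=G_*(1)\le G_*(0)-(1-a)p_1(1)\le-(1-a)p_1(1)$. This contradicts \eqref{eq:contra}.
\end{proof}

\subsection{Blocks of Coordinates}

For $u\in\R^q\setminus\{0\}$ put
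\[
\Theta(u)=\int_\R\prod_{j\le q}\phi(u_jx)\,dx .
\]
When finite, this is $2\pi$ times the squared $L^2$ norm of the density of $\ip uX$. It is homogeneous of degree $-1$. Since $\phi(x)\ge1-x^2$, we have $\Theta(u)\ge1/|u|$. We reveal random coefficients one at a time, in the spirit of the inversion of randomness in \cite{Tik2}.

\begin{lemma}\label{lem:block}
If $0<\beta<1/(1-a)$, there is $q$ such that $\int_{\S^{q-1}}\Theta(u)^{\beta q}\,du<\infty$.
\end{lemma}

\begin{proof}
By symmetry and homogeneity we may take $u=(1,u_2,\dots,u_q)$, with the $u_j$ independent and uniform in $[-1,1]$. Fix $\beta<\beta_1<1/(1-a)$, and put $\Lambda=1/(a(1-a))$. Define $\eta$ by $\Lambda\eta=1/(1-a)-\beta_1$, and take $\eps$ from Proposition \ref{prop:flat}. None of these numbers depends on $q$. For large $T$ let $t=T^\Lambda$.

By \eqref{eq:energy}, $\E\phi(u_jx)\le C|x|^{-a}$. So for large $q$, the part of $\Theta(u)$ with $|x|>t$ has expectation at most
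\[
C_qt^{1-a(q-1)}\le C_qT^{\Lambda-\beta_1(q-1)}.
\]
For the remaining part put $T_k=\int_{-t}^t\prod_{j\le k}\phi(u_jx)\,dx$. Call step $k\ge2$ \emph{slow} if $T_{k-1}\ge T$ and $T_k\ge t^{-\eps}T_{k-1}$. By Proposition \ref{prop:flat}, given the earlier coefficients, a step is slow with probability at most $t^\eta T^{-1/(1-a)}=T^{-\beta_1}$. If $T_q\ge T\ge2$ then $T_1/T_q\le t$, so all but at most $1/\eps$ steps are slow. Therefore
\[
\P(\Theta(u)>2T)\le C_qT^{\Lambda-\beta_1(q-1)}+2^qT^{-\beta_1(q-1-1/\eps)} .
\]
For large $q$ both terms decay with an exponent greater than $\beta q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:proj}]
Choose $a<\alpha$ and $\beta_1$ with $\beta<\beta_1<1/(1-a)$. Take $q$ from Lemma \ref{lem:block} for $\beta_1$, and take $\eta>0$ with $(1+\eta)\beta<(1-\eta)\beta_1$.

Let $g$ be a standard Gaussian vector in $\R^m$, and let $g^{(1)},\dots,g^{(b)}$ be $b=\lfloor m/q\rfloor$ disjoint blocks of $q$ coordinates. Put
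\[
\tau_i=|g^{(i)}|,\qquad K_i=\max\{2,\ \tau_i^a\,\Theta(g^{(i)})\}=\max\{2,\ \tau_i^{a-1}\Theta(g^{(i)}/\tau_i)\}.
\]
The length and direction of a Gaussian vector are independent, and $\E\tau_i^{-s}<\infty$ for $0<s<q$. Hence $\E K_i^{\beta_1q}<\infty$. Let $K$ be the $\lceil\eta b\rceil$-th smallest of the $K_i$. Then $K^{(1-\eta)b}\le\prod_iK_i$, so for large $m$,
\[
\E K^{(1+\eta)\beta m}\le\E K^{(1-\eta)\beta_1qb}\le C^m .
\]
The event $m/4\le|g|^2\le4m$ has probability at least $1/2$ and is independent of $g/|g|$. It therefore suffices to prove that on this event
\begin{equation}\label{eq:Nbound}
N(g)\le CK^{1+\eta}/\sqrt m .
\end{equation}

Fix such a $g$. At least $\eta b$ blocks have $K_i\le K$, and these have $\tau_i\ge K^{-1/(1-a)}$. Since $\sum\tau_i^2\le4m$, at least half of them have $\tau_i\le C_1$ for a constant $C_1$. As $K\ge2$, a bounded number of intervals $[\tau K^{-\eta},\tau]$ cover $[K^{-1/(1-a)},C_1]$. So there is $\tau\in[K^{-1/(1-a)},C_1]$ such that at least $cm$ blocks satisfy
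\[
\tau_i\le\tau\qquad\text{and}\qquad\Theta(g^{(i)})\le K^{1+\eta}\tau^{-a}.
\]

Fix $j\le m$, and put $w=1+\xi_j^2$. From these blocks choose two disjoint families that avoid the coordinate $j$, each consisting of $\lfloor c_2m\rfloor$ pairs of blocks. Take the constant $c_2$ so small that their total squared norm is at most $m/8$. Write $\ip gX=Y_0+Y_1+Y_2$, where $Y_1$ and $Y_2$ come from the two families. The coefficients of $Y_0$ have squared norm at least $m/8$, and $\E Y_i^2\le m\tau^2$ for $i=1,2$. By Cauchy--Schwarz, each pair of blocks contributes a variable with density at most $K^{1+\eta}\tau^{-a}$. Hence \eqref{eq:BC} gives
\[
M(Y_1),\,M(Y_2)\le M_0:=CK^{1+\eta}\tau^{-a}/\sqrt m .
\]

If $|\ip gX|\le r$, then $|Y_0|\le r+2|Y_i|$ for $i=1$ or $i=2$. Integrate out the other of these two variables, and then apply Lemma \ref{lem:uniform} to $Y_0$. For $r\le\tau\sqrt m$ this gives
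\[
\E\big[w\one_{\{|\ip gX|\le r\}}\big]\le CrM_0\sum_{i=1}^2\E\Big(\frac{r+2|Y_i|}{\sqrt m}\Big)^a\le CrM_0\tau^a\le\frac{CK^{1+\eta}r}{\sqrt m}.
\]
For $r>\tau\sqrt m$, Lemma \ref{lem:uniform} bounds the left side directly by
\[
C(r/\sqrt m)^a\le C\tau^{a-1}r/\sqrt m\le CKr/\sqrt m .
\]
This proves \eqref{eq:Nbound}.
\end{proof}

\section{Proof of the Threshold}

Part (ii) of Theorem \ref{thm:main} follows from Lemma \ref{lem:lower}(a), on choosing $k\ge2$ and $a$ with $\alpha_k<a<\theta$. We now prove part (i). Fix $0<\theta<\alpha$, and fix $0<a<\alpha$.

For $\mathcal C\subset\S^{m-1}$, let $\mathcal C_r$ be its closed $r$-neighborhood in the sphere. The next lemma replaces a net by an average over caps, as in \cite{Mou}. The weights play the role of the regularized Hilbert--Schmidt norm of \cite{Liv}.

\begin{lemma}\label{lem:volume}
There is $\gamma\in(0,1)$ with the following property. Let $m$ be large, let $1\le l\le m/(1-\theta)$, and let $B$ be an $l\times m$ matrix of independent copies of $\xi$. For closed $\mathcal C\subset\S^{m-1}$ and $0<r\le1$,
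\[
\P(\exists x\in\mathcal C:\ |Bx|\le r\sqrt l)\le C^m\,r^{l-m+1}\,|\mathcal C_r|^\gamma .
\]
\end{lemma}

\begin{proof}
Let $R_i$ be the rows of $B$, put $w_i^2=1+|R_i|^2/m$, and let $\widetilde B$ have rows $R_i/w_i$. These rows have norm at most $\sqrt m$. Suppose $|Bx|\le r\sqrt l$ with $x\in\mathcal C$. The cap of radius $r$ about $x$ has measure at least $(cr)^{m-1}$. By rotational symmetry about $x$, the mean of $|\widetilde Bu|^2$ over this cap is at most $r^2l+r^2lm/(m-1)\le3r^2l$. Jensen's inequality gives
\[
\int_{\mathcal C_r}\exp(-|\widetilde Bu|^2/r^2)\,du\ge e^{-3l}(cr)^{m-1}.
\]
For fixed $u$ put $Z=\ip{R_1}u$. Since $w_1^2$ is an average of the weights in the definition of $N$,
\[
\E e^{-Z^2/(r^2w_1^2)}\le\E\frac{w_1^2}{1+Z^2/r^2}\le\int_0^\infty rsN(u)\,\frac{2s\,ds}{(1+s^2)^2}\le2rN(u).
\]
By independence of the rows and Markov's inequality, the probability in question is at most $C^mr^{l-m+1}\int_{\mathcal C_r}N^l$. Choose $\beta$ with $1/(1-\theta)<\beta<1/(1-\alpha)$. H\"older's inequality and Theorem \ref{thm:proj} finish the proof, with $\gamma=1-1/((1-\theta)\beta)$.
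\end{proof}

\begin{lemma}[High-codimension contribution]\label{lem:high}
For each $c_0>0$, the conclusions of Theorem \ref{thm:main}(i) hold when $c_0n\le d\le\theta n$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:volume} to the whole sphere and to the $n\times m$ matrix with columns $X_1,\dots,X_m$. It gives $\P(\sigma_m\le r\sqrt n)\le C^nr^d$, and this also holds trivially for $r>1$. Now $C^n\le(C^{1/c_0})^d$, so $r=\eps d/n$ gives the second conclusion. The first follows from $\P(\dist(X,W)\le\delta)\le\P(\sigma_m\le\delta)$ and $\omega_d\ge n^{-d/2}$.
\end{proof}

For small $d$ we must remove the factor $C^n$. Following \cite{RV}, we separate the compressible vectors. Let $\mathcal K\subset\S^{m-1}$ consist of the vectors having at least $m/2$ coordinates of modulus at most $\kappa/\sqrt m$. A unit vector outside $\mathcal K$ has at least $m/4$ coordinates with modulus in $[\kappa/\sqrt m,2/\sqrt m]$. A vector in $\mathcal K_\kappa$ has $\lceil m/2\rceil$ coordinates of total norm at most $2\kappa$, so a union bound gives $|\mathcal K_\kappa|\le(C\kappa)^{m/2}$. Fix $\kappa\in(0,1)$ so small that Lemma \ref{lem:volume} yields
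\begin{equation}\label{eq:comp}
\P(\exists x\in\mathcal K:\ |Bx|\le r\sqrt l)\le e^{-2m}r^{l-m+1}\qquad(0<r\le\kappa).
\end{equation}

Since $\alpha>0$, the law $\mu$ has no atoms. Thus the orthogonal complement $H$ of $n-k$ independent rows has dimension $k$ almost surely. Put
\[
\Delta(H)=\int_H|\widehat f(y)|\,dy,\qquad \widehat f(y)=\prod_j\widehat\mu(y_j).
\]
By Fourier inversion, the projection to $H$ of a further row has, given $H$, a density bounded by $\Delta(H)$.

\begin{proposition}\label{prop:fourier}
There is $c_1>0$ such that $\E\Delta(H)\le C^k$ for all large $n$ and $1\le k\le c_1n$.
\end{proposition}

\begin{proof}
Let $c_1=\min\{\gamma a/40,\ 1/\log(1/\kappa)\}$. We apply Lemma \ref{lem:volume} and \eqref{eq:comp} to the $(n-k)\times n$ matrix with kernel $H$, and divide the frequencies into two regions.

\smallskip
(1) \emph{The region of large $y$.} For $j\in\mathbb Z$ let $\psi(j)=\sup_{|x-j|\le1/2}\phi(x)$. Since $|\phi'|\le2|\widehat\mu|$, we have $\psi(j)\le3\int_{j-1/2}^{j+1/2}|\widehat\mu|$. Cauchy--Schwarz and \eqref{eq:energy} give
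\[
\sum_j\psi(j)e^{-j^2/t^2}\le Ct^{1-a/2}\qquad(t\ge2).
\]
Let $\mathcal R=\{u\in\S^{n-1}:|\widehat f(t\sqrt n\,u)|\ge t^{-an/8}\}$. For $u\in\mathcal R$, a nearest integer point $v$ to $t\sqrt n\,u$ satisfies $|v|\le2t\sqrt n$ and $\prod_j\psi(v_j)\ge t^{-an/4}$. The number of such $v$ is at most
\[
t^{an/4}e^{4n}\Big(\sum_j\psi(j)e^{-j^2/t^2}\Big)^n\le C^nt^{(1-a/4)n}.
\]
The set $\mathcal R_{1/t}$ is covered by that many caps of radius $2/t$. So $|\mathcal R_{1/t}|\le C^nt^{-an/5}$ for large $n$. Lemma \ref{lem:volume} with $r=1/t$ now gives
\[
\E\sup_{u\in H,\,|u|=1}|\widehat f(t\sqrt n\,u)|\le t^{-an/8}+C^nt^{k-\gamma an/5}\le t^{-3c_1n}
\]
for $t\ge t_1$, where $t_1\ge e$ is a constant. In polar coordinates, the region $|y|\ge t_1\sqrt n$ contributes to $\E\Delta(H)$ at most
\[
k\omega_kn^{k/2}\int_{t_1}^\infty t^{k-1-3c_1n}dt\le\omega_kn^{k/2}e^{-c_1n}.
\]

\smallskip
(2) \emph{The region of small $y$.} As $\mu$ has no atoms and has variance one, $|\widehat\mu(x)|\le e^{-cx^2}$ for $|x|\le2t_1$. If $H$ misses $\mathcal K$, it follows that $|\widehat f(y)|\le e^{-c\kappa^2|y|^2/4}$ for $y\in H$ with $|y|\le t_1\sqrt n$. The integral of this bound over $H$ is at most $C^k$. By \eqref{eq:comp} with $r=\kappa$, the subspace $H$ meets $\mathcal K$ with probability at most $e^{-2n}\kappa^{1-k}\le e^{-n}$. That event contributes at most $\omega_k(t_1\sqrt n)^ke^{-n}$.

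Finally, $\omega_kn^{k/2}e^{-c_1n}\le\big(2\pi e\,(n/k)\,e^{-2c_1n/k}\big)^{k/2}\le C^k$.
\end{proof}

\begin{lemma}[Low-codimension contribution]\label{lem:low}
The conclusions of Theorem \ref{thm:main}(i) hold when $d\le c_0n$, where $c_0=\min\{c_1/3,1/20,\theta\}$.
\end{lemma}

\begin{proof}
Proposition \ref{prop:fourier} with $k=d$ gives $\norm f_{d,\delta}\le\E\Delta(W^\perp)\le C^d$.

For the singular value we adapt the reduction to spread vectors and the decoupling of \cite{RV}. We may assume $\eps\le\kappa/4$. By \eqref{eq:comp} with $r=\eps d/n$, the probability that $|\sum x_jX_j|\le\eps d/\sqrt n$ for some $x\in\mathcal K$ is at most $\eps^d$.

For $J\subset\{1,\dots,m\}$ with $|J|=2d$, let $H$ be the orthogonal complement of the rows outside $J$. Its dimension is $k=3d-1$. For $j\in J$ let $V_j$ be the projection of $X_j$ to $H$. Let $\mathcal E_J$ be the event that $|\sum_{j\in J}v_jV_j|\le\eps d$ for some coefficients with $\kappa\le|v_j|\le2$. Suppose $|\sum x_jX_j|\le\eps d/\sqrt n$ for a unit vector $x\notin\mathcal K$. Taking $v_j=\sqrt m\,x_j$, we see that $\mathcal E_J$ holds for at least $\binom{\lceil m/4\rceil}{2d}\ge8^{-2d}\binom m{2d}$ sets $J$. By exchangeability, it suffices to show that $\P(\mathcal E_J)\le(C\eps)^d$ for $J=\{1,\dots,2d\}$.

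Put $w_j^2=1+|V_j|^2/d$, so that $\E[w_j^2\mid H]\le4$. On $\mathcal E_J$, divide the coefficients by $v_1$. We then have $v_1=1$, $\kappa/2\le|v_j|\le2/\kappa$ and $|\sum v_jV_j|\le\eps d/\kappa$. The box $\{y:y_1=1,\ |y_j-v_j|\le\eps/w_j\text{ for }j\ge2\}$ lies in the deterministic set
\[
\Omega=\{y:y_1=1,\ \kappa/4\le|y_j|\le3/\kappa\text{ for }j\ge2\},
\]
whose $(2d-1)$-dimensional volume is at most $C^d$. The mean of $|\sum y_jV_j|^2$ over the box is at most $3(\eps d/\kappa)^2$. So $|\sum y_jV_j|\le3\eps d/\kappa$ on at least half of it. The box has volume at least $\eps^{2d-1}/\prod_jw_j$, and therefore
\[
\one_{\mathcal E_J}\le2\eps^{1-2d}\int_\Omega\Big(\prod_{j\le d}w_j^2+\prod_{j>d}w_j^2\Big)\one_{\{|\sum y_jV_j|\le3\eps d/\kappa\}}\,dy .
\]
Condition on $H$, and fix $y\in\Omega$. For each of the two products, first integrate out the $d$ vectors that do not occur in it. By \eqref{eq:BC}, their weighted sum has density at most $(C/\sqrt d)^k\Delta(H)$. The indicator thus has conditional expectation at most
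\[
\omega_k(3\eps d/\kappa)^k(C/\sqrt d)^k\Delta(H)\le(C\eps)^k\Delta(H).
\]
The remaining product has conditional expectation at most $4^d$. By Proposition \ref{prop:fourier},
\[
\P(\mathcal E_J)\le C^d\eps^{1-2d}\eps^{3d-1}\,\E\Delta(H)\le(C\eps)^d.\qedhere
\]
\end{proof}

Lemmas \ref{lem:high} and \ref{lem:low} complete the proof of Theorem \ref{thm:main}.

\begin{proof}[Proof of Corollary \ref{cor:moments}]
Lemma \ref{lem:lower} gives $p(m,n)\le\min\{d,\alpha_kn\}$ whenever $m\ge k\ge2$. This settles the case $\alpha=0$. Otherwise let $0<\theta<\alpha$. Adding rows, up to a total of $n$, can only decrease the least singular value. So Theorem \ref{thm:main}(i) gives $p(m,n)\ge\min\{d,\lfloor\theta n\rfloor\}$ for large $n$. The two bounds agree when $d\le\theta n$. In general, divide by $n$ and pass to the limit, and then let $k\to\infty$ and $\theta\to\alpha$.
\end{proof}

\begin{thebibliography}{99}

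\bibitem{BC} S. G. Bobkov and G. P. Chistyakov, \emph{Bounds on the maximum of the density for sums of independent random variables}, J. Math. Sci. \textbf{199} (2014), 100--106.

\bibitem{Bou} J. Bourgain, \emph{The discretized sum-product and projection theorems}, J. Anal. Math. \textbf{112} (2010), 193--236.

\bibitem{CP} C. Connell and P. Patel, \emph{The circular law for random matrices with intra-row dependence}, arXiv:1801.04659.

\bibitem{DF} M. Dabagia and M. Fernandez V, \emph{The smallest singular value of inhomogenous random rectangular matrices}, arXiv:2408.14389.

\bibitem{Gong} S. Gong, \emph{The Spielman--Teng bound with the optimal exponential rate}, arXiv:2612.05941.

\bibitem{GM} M. Gregoratti and D. Maran, \emph{Least singular value and condition number of a square random matrix with i.i.d.\ rows}, arXiv:2004.06757.

\bibitem{HSW} X. Hu, Z. Song and X. Wu, \emph{Sharp singularity asymptotics for discrete random matrices}, arXiv:2609.39463.

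\bibitem{JSS} V. Jain, A. Sah and M. Sawhney, \emph{Singularity of discrete random matrices}, Geom. Funct. Anal. \textbf{31} (2021); arXiv:2010.06554.

\bibitem{KS} T. Keleti and P. Shmerkin, \emph{New bounds on the dimensions of planar distance sets}, Geom. Funct. Anal. \textbf{29} (2019).

\bibitem{Liv} G. V. Livshyts, \emph{The smallest singular value of heavy-tailed not necessarily i.i.d.\ random matrices via random rounding}, J. Anal. Math. \textbf{145} (2021); arXiv:1811.07038.

\bibitem{Mou} J. Mourtada, \emph{Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices}, Ann. Statist. \textbf{50} (2022); arXiv:1912.10754.

\bibitem{Orp} T. Orponen, \emph{On the discretised $ABC$ sum-product problem}, Trans. Amer. Math. Soc. \textbf{377} (2024).

\bibitem{OSS} T. Orponen, N. de Saxc\'e and P. Shmerkin, \emph{On the Fourier decay of multiplicative convolutions}, arXiv:2309.03068.

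\bibitem{RV} M. Rudelson and R. Vershynin, \emph{Smallest singular value of a random rectangular matrix}, Comm. Pure Appl. Math. \textbf{62} (2009), 1707--1739.

\bibitem{TV} T. Tao and V. Vu, with an appendix by M. Krishnapur, \emph{Random matrices: universality of ESDs and the circular law}, Ann. Probab. \textbf{38} (2010), 2023--2065.

\bibitem{Tik1} K. Tikhomirov, \emph{Invertibility via distance for non-centered random matrices with continuous distributions}, Random Structures Algorithms \textbf{57} (2020); arXiv:1707.09656.

\bibitem{Tik2} K. Tikhomirov, \emph{Singularity of random Bernoulli matrices}, Ann. of Math. \textbf{191} (2020), 593--634.

\end{thebibliography}

\end{document}
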